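# Limits of Uncertainty Compensation-Based MPC under Scarce Control Authority: A Damping Threshold for All-Pole Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty compensation-based model predictive control (UC-MPC) cancels a matched uncertainty and plans with the remaining input authority. This paper determines its worst-case loss against a clairvoyant controller that knows the uncertainty for all time. We consider single-input plants of order at most $n$ with all-pole constrained outputs and no unmatched disturbance. Tracking tasks have constant tolerances and start from rest with a freely chosen lead time. The loss is the factor by which a reference must be scaled down to become feasible for UC-MPC. Suppose all nonreal poles have damping ratio at least $\zeta>0$. For $\zeta\ge1/\sqrt2$, the worst-case loss equals $\min\{n^{1/8},(2\zeta^2-1)^{-1/4}\}$ up to absolute constants. For $\zeta<1/\sqrt2$, it grows exponentially in $n$, and we find the exact rate. Above the threshold, therefore, no controller gains more than a factor depending on $\zeta$ alone, however large the order and however little authority remains. The lower bounds are attained, for slowly varying uncertainties and small spare authority, by a causal controller that cancels only part of the uncertainty.

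## 1 Introduction

An actuator that rejects an uncertainty has less authority left for the task itself. Tube-based model predictive control (MPC) [1] accounts for this by tightening the constraints of a nominal problem. Adaptive MPC [2] and MPC with disturbance preview [3] reduce the tightening by passing information about the uncertainty to the optimizer.

*Uncertainty compensation* instead cancels the matched uncertainty in an inner loop. It has been combined with learned models [4], disturbance observers [5], and $\mathcal L_1$ adaptive control ($\mathcal L_1$AC) [6]. Tao, Zhao, Kolmanovsky and Hovakimyan [7] developed this approach into UC-MPC. Without unmatched disturbances, their state tube can be made arbitrarily thin. Their input tightening does not vanish: if the uncertainty is bounded by $b$ and the actuator by $b+\delta$, the planner receives at most $[-\delta,\delta]$.

This appears wasteful when $\delta\ll b$. The uncertainty in [7] has a bounded rate and is estimated accurately, yet the planner never sees the estimate. While the uncertainty stays at $b$, the available net input is $[-\delta,2b+\delta]$. The authors of [7] name limited authority as a limitation and propose partial cancellation as future work. This raises the question of how much partial cancellation, or any other change, can gain.

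Existing limitations do not answer it. For bounded uncertainties with no rate bound, the classical cancellation law for convex sets [8] shows that nothing can be gained (Remark 2). The infeasibility conditions of [9] also concern disturbances with no rate bound. The lower bounds of [10, 11] do involve a rate bound, but quantify the error caused by sampling in single and double integrators. We know of no earlier order-independent bound on the loss caused by the input tightening under a rate bound.

**Contributions**: We compare UC-MPC with a clairvoyant controller on single-input, all-pole plants with matched uncertainty. The tasks have constant tolerances and start from rest with a free lead time. Theorem 1 gives the worst-case loss for order $n$ and a fixed damping bound $\zeta$:

| Damping bound | Worst-case loss |
|---|---|
| $\zeta>1/\sqrt2$ | $\Theta(1)$ |
| $\zeta=1/\sqrt2$ | $\Theta(n^{1/8})$ |
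| $0<\zeta<1/\sqrt2$ | $\big(2\zeta\sqrt{1-\zeta^2}\big)^{-n/2+O(\log n)}$ |

The theorem also describes the transition between the first two rows. The upper bounds allow integrators, unstable real poles, and arbitrarily separated time scales. The lower bounds are attained by partial cancellation with the $\mathcal L_1$AC of [7].

Several ideas in the proofs come from harmonic analysis. Obtaining a two-sided bound from two one-sided bounds parallels the bounded-symbol problem for Toeplitz matrices [12]. Band-limited majorants go back to Beurling and Selberg [13]. The exponent $1/8$ is known from the maximum-norm growth of the Lax–Wendroff scheme [14, 15], and Lemma 4 adapts that classical calculation. The main new step is Lemma 6, which constructs majorants of optimal order uniformly over all pole configurations.

*Notations*: We write $\partial=d/dt$, $\mathrm j=\sqrt{-1}$, and $\hat g(\xi)=\int g(t)e^{-\mathrm j\xi t}dt$. The $L^p(\mathbb R)$ norm is $\|\cdot\|_p$, and $\|\cdot\|_1$ also denotes the total variation of a measure. The unit mass at $t$ is $\mathsf D_t$. For a stable proper transfer function, $\|\cdot\|_{\mathcal L_1}$ is its peak-to-peak gain. The relation $X\lesssim Y$ means $X\le\mathrm{const}\cdot Y$. The constant is absolute when $\zeta\ge1/\sqrt2$, and depends only on $\zeta$ otherwise.

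## 2 Problem Statement

Consider the single-input plant $\Sigma$ given by the minimal realization
$$\dot x=Ax+B\big(u+f(t,x)\big),\qquad y_i=C_ix,\quad i=1,\dots,n_y. \tag{1}$$

**Assumption 1.** The uncertainty belongs to the class $\mathcal F$ of functions satisfying, for given $b,l,L>0$,
$$|f(t,x)|\le b,\qquad |f(t,x)-f(\tau,z)|\le L\|x-z\|+l|t-\tau|.$$

Fix $n\ge2$ and $\zeta\in(0,1]$. A real polynomial is *admissible* if its degree is between $1$ and $n$ and each nonreal root $s$ satisfies $-\operatorname{Re}s\ge\zeta|s|$. Real roots are unrestricted.

**Assumption 2.** The state dimension is at most $n$, and $C_i(sI-A)^{-1}B=1/P_i(s)$ with every $P_i$ admissible.

A *reference* is a bounded continuous $r:\mathbb R\to\mathbb R^{n_y}$ that vanishes for $t\le0$. The plant starts from $x(t_0)=0$ at a time $t_0\le0$ chosen by the designer. Given a spare authority $\delta>0$ and tolerances $\varepsilon_i>0$, it *tracks* $r$ if
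$$|u(t)|\le b+\delta,\qquad |y_i(t)-r_i(t)|\le\varepsilon_i\qquad\text{for all } i \text{ and all } t\ge t_0. \tag{2}$$

**Remark 1.** Assumption 2 covers cascades of integrators, lags and second-order sections, with a constraint on the output of any section. Taking $r_i=0$ gives an ordinary state constraint.

We compare two sets of references.

- The *clairvoyant set* $\mathcal R_{\rm c}$ contains $r$ if, for each $f\in\mathcal F$, some start time and input satisfy (2). Both may depend on all of $f$. Hence $\mathcal R_{\rm c}$ contains every reference that any controller tracks robustly.
- The *nominal set* $\mathcal R_{\rm n}$ contains $r$ if some solution of $\dot x_{\rm n}=Ax_{\rm n}+B\bar u$, starting from rest at some $t_0\le0$, satisfies $|\bar u|\le\delta$ and $|C_ix_{\rm n}-r_i|\le\varepsilon_i$ for all $i$ and $t\ge t_0$.

The *loss* of the plant is
$$\kappa(\Sigma)=\inf\{\kappa\ge1:\ \mathcal R_{\rm c}\subset\kappa\mathcal R_{\rm n}\ \text{ for all } b,l,L,\delta,\varepsilon_i>0\}.$$
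Dividing $r$ by $\kappa$ is equivalent to multiplying the planner's $\delta$ and $\varepsilon_i$ by $\kappa$. For fixed data, the choice $f=0$ gives the factor $1+b/\delta$, which is unbounded as $\delta\to0$.

**Our goal** is to determine $\kappa^*(n,\zeta)$, the supremum of $\kappa(\Sigma)$ under Assumption 2.

## 3 Overview of UC-MPC and Its Feasible References

The control law of [7] is
$$u=\bar u+K_x(x-x_{\rm n})+u_{\rm a}, \tag{3}$$
where $A+BK_x$ is Hurwitz and $(x_{\rm n},\bar u)$ is the nominal plan. With the predictor matrix of [7] set to $-I$, the $\mathcal L_1$AC is
$$\dot{\hat x}=Ax+Bu+\hat\sigma-(\hat x-x),\qquad \dot u_{\rm a}=-k_f\big(u_{\rm a}+B^\dagger\hat\sigma\big),$$
with $\hat x(t_0)=0$ and $u_{\rm a}(t_0)=0$. Here hats denote estimates and $B^\dagger$ is the pseudo-inverse. Every $T$ seconds, $\hat\sigma$ is set to $-(\hat x-x)/(e^T-1)$ and then held. Put $\eta(t)=f(t,x(t))$, and take all signals to be zero before $t_0$.

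**Lemma 1.** *For every applied input, $|u_{\rm a}|\le b$. Let $g$ be the impulse response of a stable, strictly proper rational system, and let $\theta:\mathbb R\to[0,1]$ be Lipschitz. Then*
$$\big\|g*\big((1-\theta)(u_{\rm a}+\eta)\big)\big\|_\infty\to0\qquad\text{as } T\to0,\ k_f\to\infty,$$
*uniformly over inputs and over $f\in\mathcal F$.*

This is a variant of the bounds in [6, 7], and is proved in the appendix. It identifies $\mathcal R_{\rm n}$ with the references available to UC-MPC.

**Lemma 2.** *If UC-MPC tracks $r$ for all $f\in\mathcal F$, then $r\in\mathcal R_{\rm n}$. Conversely, if $r\in\mathcal R_{\rm n}$ and $0<\gamma<1$, then (3), with a suitable plan and suitable $T,k_f$, tracks $\gamma r$ for all $f\in\mathcal F$.*

*Proof.* The input tightening in [7] is at least $b$, so $|\bar u|\le\delta$. For $f=0$ we have $x=x_{\rm n}$, which proves the first claim. For the second, multiply a plan for $r$ by $\gamma$. The error $x-x_{\rm n}$ is the response of $(A+BK_x,B)$ to $u_{\rm a}+\eta$. By Lemma 1 it can be made small enough for (2) to hold. ∎

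**Remark 2 (Role of the rate bound).** Suppose $r$ can be tracked from a common start time for every measurable $f(t)$ with $|f|\le b$. On a finite horizon, let $\mathcal Y$ be the compact convex set of outputs generated by inputs bounded by $1$, and let $\mathcal E$ be the set of allowed errors. Then $r+b\mathcal Y\subset\delta\mathcal Y+\mathcal E+b\mathcal Y$. Cancelling $b\mathcal Y$ [8] and taking a weak-$*$ limit over horizons gives $r\in\mathcal R_{\rm n}$. So from a fixed start time, a gain requires uncertainties of limited rate.

## 4 Lower Bounds via Partial Compensation

A slowly varying residual affects a stable plant mainly through its DC gain. The authority saved by leaving that residual can be spent at the full peak-to-peak gain. This suggests the causal law
$$u=\bar u+(1-\theta(t))\,u_{\rm a}. \tag{4}$$

**Lemma 3.** *Let $A$ be Hurwitz and $n_y=1$, with transfer function $1/P$ and impulse response $h$. Let $0<\kappa<|P(0)|\,\|h\|_1$, $b>0$, and $\theta_0\in(0,1)$. There are $\delta,\varepsilon,l,L>0$ and a reference $r\notin\kappa\mathcal R_{\rm n}$ that (4) tracks for all $f\in\mathcal F$, with $0\le\theta\le\theta_0$. In particular, $\kappa(\Sigma)\ge|P(0)|\,\|h\|_1$.*

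*Proof.* Choose $t_1$ with $J=\int_0^{t_1}|h|>\kappa/|P(0)|$. Let $\bar u(t)=\theta_0b\operatorname{sgn}h(t_1-t)$ on $[0,t_1]$ and $\bar u=0$ elsewhere. Then $r=h*\bar u$ satisfies $r(t_1)=\theta_0bJ$. Choose $\varepsilon$ and $\delta>0$ such that
$$\varepsilon>\theta_0b/|P(0)|,\qquad \kappa(\varepsilon+\delta\|h\|_1)<\theta_0bJ.$$
Every element of $\mathcal R_{\rm n}$ is bounded by $\varepsilon+\delta\|h\|_1$, so $r\notin\kappa\mathcal R_{\rm n}$.

Let $\theta$ rise linearly from $0$ at $t_0<0$ to $\theta_0$ at time $0$, and be constant outside that interval. Then $|u|\le b$, and
$$y-r=h*(\theta\eta)+h*\big((1-\theta)(u_{\rm a}+\eta)\big).$$
Since $|u+\eta|\le2b$, we have $\|\dot x\|\le V_0$ for some $V_0$ depending only on $A,B,b$. Thus $\theta\eta$ is Lipschitz with constant $\ell=l+LV_0+b/|t_0|$, and
$$|h*(\theta\eta)|\le\frac{\theta_0b}{|P(0)|}+\ell\int_0^\infty t|h(t)|\,dt.$$
This is less than $\varepsilon$ when $l$, $L$ and $1/|t_0|$ are small. Lemma 1 then makes the second term of $y-r$ small enough. ∎

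**Lemma 4.** *Let $h$ be the impulse response of $(s^2+2\zeta s+1)^{-m}$, $m\ge1$.*

*(a) If $\zeta<1/\sqrt2$, then $\|h\|_1\ge M_\zeta^m$, where $M_\zeta=1/\big(2\zeta\sqrt{1-\zeta^2}\big)>1$.*

*(b) If $0\le2\zeta^2-1\le m^{-1/2}$, then $\|h\|_1\gtrsim m^{1/8}$.*

The proof is in the appendix. In case (b) the Bode magnitude has no peak, and the growth comes from phase dispersion.

## 5 Uniform Bounds for Clairvoyant Trajectories

The upper bound uses only two uncertainties, the constants $b$ and $-b$.

**Lemma 5.** *If $r\in\mathcal R_{\rm c}$, there is a bounded solution of $\dot x=Ax+Bv$ on $\mathbb R$, with $v$ bounded and $(x,v)$ vanishing on a left half-line, that has the following property. For each output $y_i=C_ix$ there is $e_i$, with $P_i(\partial)e_i$ bounded, such that*
$$P_i(\partial)y_i=v,\qquad |v|\le\delta+P_i(\partial)e_i,\qquad |y_i-r_i|+|e_i|\le\varepsilon_i. \tag{5}$$

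*Proof.* Let $(x_\pm,u_\pm)$ track $r$ for $f=\pm b$. Put $v_\pm=u_\pm\pm b$, and extend $x_\pm,v_\pm$ by zero before their start times. Then $v_+\ge-\delta$ and $v_-\le\delta$ on $\mathbb R$. The inputs and outputs are bounded, so the states are bounded by observability. Set
$$x=\tfrac12(x_++x_-),\qquad v=\tfrac12(v_++v_-),\qquad e_i=\tfrac12C_i(x_+-x_-).$$
Since $P_i(\partial)e_i=\frac12(v_+-v_-)$, we get
$$\delta+P_i(\partial)e_i+v=\delta+v_+\ge0,\qquad \delta+P_i(\partial)e_i-v=\delta-v_-\ge0.$$
Finally, $|y_i-r_i\pm e_i|\le\varepsilon_i$ for both signs. ∎

Thus a clairvoyant controller can exceed $\delta$ only by an input whose own response fits inside the tolerance.

### 5.1 Majorants

If $K\in L^1$, $P(\partial)K$ is a finite measure, and $z$ and $P(\partial)z$ are bounded, then
$$K*P(\partial)z=(P(\partial)K)*z. \tag{6}$$
This follows by convolving both sides with a test function. For $a>0$, define
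$$\langle K\rangle_{P,a}=\inf\big\{\|q\|_1+\|P(\partial)q\|_1/a:\ q\in L^1,\ q\ge|K|\big\}.$$
Suppose $|v|\le\delta+P(\partial)e$, where $|e|\le\varepsilon$ and $P(\partial)e$ is bounded. For any $q$ of finite cost,
$$|K*v|\le q*(\delta+P(\partial)e)=\delta\|q\|_1+(P(\partial)q)*e.$$
Therefore
$$\|K*v\|_\infty\le\langle K\rangle_{P,a}\,(\delta+a\varepsilon). \tag{7}$$

Fix a real even Schwartz function $\phi$ with $\hat\phi=1$ on $[-2,2]$ and $\hat\phi=0$ outside $[-4,4]$. Put $\phi_\omega(t)=\omega\phi(\omega t)$ and $\bar p(\omega)=\max_{|\xi|\le\omega}|P(\mathrm j\xi)|$. Define
$$\Gamma=\begin{cases}\min\{n^{1/8},(2\zeta^2-1)^{-1/4}\},&\zeta\ge1/\sqrt2,\\[2pt] n^3M_\zeta^{\lfloor n/2\rfloor},&\zeta<1/\sqrt2,\end{cases}$$
where $0^{-1/4}=\infty$. Note that $\Gamma\ge1$.

**Lemma 6.** *Let $P$ be admissible and $\omega>0$.*

*(a) $\langle\phi_\omega\rangle_{P,\bar p(\omega)}\lesssim\Gamma$.*

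*(b) If $P(0)\ne0$, the integrable kernel $h_P$ with transform $1/P(\mathrm j\xi)$ satisfies $\langle h_P\rangle_{P,|P(0)|}\lesssim\Gamma/|P(0)|$.*

*(c) At least one of the following holds.*

- *(c1) The kernel $K_\omega$ with transform $(1-\hat\phi(\xi/\omega))/P(\mathrm j\xi)$ is integrable, and $\langle K_\omega\rangle_{P,\bar p(\omega)}\lesssim\Gamma/\bar p(\omega)$.*
- *(c2) $P=QR$ with real factors, where $Q$ is monic of degree at most $3$, its roots have modulus at most $\omega$, and $\max_{|\xi|\le\omega}|R(\mathrm j\xi)|\lesssim|R(0)|$.*

The proof is in the appendix.

### 5.2 Individual Bounds on the Input and Outputs

**Lemma 7.** *Let $P$ be admissible. Let $y,v,e$ and $P(\partial)e$ be bounded, with $P(\partial)y=v$, $|v|\le\delta+P(\partial)e$, and $|e|\le\varepsilon$. For every $\omega>0$,*
$$\|\phi_\omega*v\|_\infty\lesssim\Gamma\big(\delta+\varepsilon\bar p(\omega)\big), \tag{8}$$
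$$\|y-\phi_\omega*y\|_\infty\lesssim\Gamma\big(\varepsilon+\delta/\bar p(\omega)\big). \tag{9}$$
*If $P(0)\ne0$, then also*
$$\|y\|_\infty\lesssim\Gamma\big(\varepsilon+\delta/|P(0)|\big). \tag{10}$$

*Proof.* By (6), $h_P*v=y$, and in case (c1), $K_\omega*v=y-\phi_\omega*y$. So (7) and Lemma 6 give (8), (10), and (9) in case (c1).

In case (c2), let $k=\deg Q$ and $\tilde R=(s+\omega)^kR$. This polynomial is admissible, and $\bar p(\omega)\lesssim|\tilde R(0)|$. Each factor of $P/\tilde R$ has the form
$$\frac{s+\lambda}{s+\omega}=1+\frac{\lambda-\omega}{s+\omega},\qquad|\lambda|\le\omega,$$
and so has $\mathcal L_1$ norm at most $3$. Hence $\|P(\partial)q\|_1\le27\|\tilde R(\partial)q\|_1$. Lemma 6(b) for $\tilde R$, together with (7), gives
$$\|h_{\tilde R}*v\|_\infty\lesssim\Gamma\big(\varepsilon+\delta/\bar p(\omega)\big).$$

By (6), $y-\phi_\omega*y=\beta*h_{\tilde R}*v$, where
$$\hat\beta(\xi)=\big(1-\hat\phi(\xi/\omega)\big)(\mathrm j\xi+\omega)^k/Q(\mathrm j\xi).$$
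It remains to show $\|\beta\|_1\lesssim1$. Rescale to $\omega=1$. Since $\hat\beta$ vanishes on $[-2,2]$, both $\hat\beta-1$ and its derivative are $O(1/(1+|\xi|))$, uniformly in $Q$. Plancherel bounds $\int(1+t^2)|\beta-\mathsf D_0|^2dt$, and Cauchy–Schwarz then bounds $\|\beta-\mathsf D_0\|_1$. ∎

## 6 Limits on Improving UC-MPC

### 6.1 Worst-Case Loss

**Theorem 1.** *Consider the problem of Section 2 under Assumptions 1 and 2, with $n\ge2$.*

*(a) There are absolute constants $c_1,c_2>0$ such that, for $1/\sqrt2\le\zeta\le1$,*
$$c_1\min\{n^{1/8},(2\zeta^2-1)^{-1/4}\}\le\kappa^*(n,\zeta)\le c_2\min\{n^{1/8},(2\zeta^2-1)^{-1/4}\}.$$

*(b) For $0<\zeta<1/\sqrt2$, there is $c_\zeta$ depending only on $\zeta$ such that*
$$M_\zeta^{\lfloor n/2\rfloor}\le\kappa^*(n,\zeta)\le c_\zeta\,n^3M_\zeta^{\lfloor n/2\rfloor}.$$

*Both lower bounds remain valid if $\mathcal R_{\rm c}$ is replaced by the references that the causal law (4) tracks for all $f\in\mathcal F$.*

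*Proof.* For the lower bounds, apply Lemmas 3 and 4 to $(s^2+2\zeta s+1)^{-m}$. Take $m=\lfloor\min\{n/2,(2\zeta^2-1)^{-2}\}\rfloor$ in (a) and $m=\lfloor n/2\rfloor$ in (b).

For the upper bounds, let $r\in\mathcal R_{\rm c}$ and take the signals of Lemma 5. It suffices to find a plan from rest with
$$|\bar u|\lesssim\Gamma\delta,\qquad|C_ix_{\rm n}-r_i|\lesssim\Gamma\varepsilon_i. \tag{11}$$

If $\varepsilon_i|P_i(0)|\ge\delta$ for all $i$, then (5) and (10) give $|r_i|\lesssim\Gamma\varepsilon_i$. The zero plan satisfies (11).

Otherwise, the continuous function $\omega\mapsto\min_i\varepsilon_i\bar p_i(\omega)$ starts below $\delta$ and tends to infinity. Choose $\omega>0$ where it equals $\delta$, and set
$$x_{\rm n}=\phi_\omega*x,\qquad\bar u=\phi_\omega*v.$$
This pair solves the nominal dynamics on $\mathbb R$. Applying (8) to a minimizing index gives the input bound in (11). Since $\delta/\bar p_i(\omega)\le\varepsilon_i$ for every $i$, (5) and (9) give the output bounds.

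Finally, $x_{\rm n}(t)\to0$ as $t\to-\infty$. For sufficiently negative $t_*$, controllability lets us steer from $0$ at time $t_*-1$ to $x_{\rm n}(t_*)$, with input bounded by $\delta$ and outputs bounded by $\varepsilon_i$. The reference vanishes on that interval. Following $(x_{\rm n},\bar u)$ afterwards gives a plan from rest satisfying (11). ∎

### 6.2 Extensions of the Upper Bound

**Remark 3 (Zeros).** Suppose the transfer functions are $W_i/P_i$, with $P_i$ admissible and both $W_i$ and $1/W_i$ stable and proper. Then
$$\kappa(\Sigma)\lesssim\Gamma\max_i\|W_i\|_{\mathcal L_1}\|1/W_i\|_{\mathcal L_1}.$$
To see this, apply Lemma 7 to $W_i^{-1}y_i$ and $W_i^{-1}e_i$, with tolerances $\varepsilon_i\|1/W_i\|_{\mathcal L_1}$. Choose $\omega$ using these tolerances. Then apply $W_i$, which commutes with convolution by $\phi_\omega$.

**Remark 4 (Several inputs).** Let $|f_k|\le b_k$ and $|u_k|\le b_k+\delta_k$. Suppose each output is $1/P_i$ applied to one component of $E(u+f)$, where $E$ is invertible. Write $|E|$ for the entrywise absolute value. The constants $f_k=\pm b_k\operatorname{sgn}E_{gk}$ give Lemma 5 for component $g$, with spare authority $(|E|\delta)_g$. Planning each component separately and applying $E^{-1}$ shows that the loss is $\lesssim\Gamma\max_k(|E^{-1}||E|\delta)_k/\delta_k$.

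**Remark 5 (Unmatched disturbances and finite tuning).** Adding an unmatched disturbance that is allowed to vanish can only shrink $\mathcal R_{\rm c}$. Suppose a UC-MPC design tightens the input by at most $b+\gamma\delta$ and output $i$ by at most $\gamma\varepsilon_i$, where $\gamma<1$. Its tightened constraints still admit $(1-\gamma)\mathcal R_{\rm n}$. The upper bounds therefore hold for that design after division by $1-\gamma$.

## 7 Case Studies

### 7.1 Double Integrator

The constants in Theorem 1 are not optimized, but the method gives small constants in particular cases. Let $P=s^2$, which models position tracking along one axis of a spacecraft. For $H>0$, put
$$\Lambda(t)=\frac{(H-|t|)_+}{H^2},\qquad q(t)=\frac{(H-|t|)_+^3}{6H^2}.$$
Then $\int\Lambda=1$, $\|\Lambda''\|_1=4/H^2$, $\int q=H^2/12$, and $q''=\Lambda-\mathsf D_0$. Both kernels are nonnegative, so (5) and (6) give
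$$|\Lambda*v|\le\delta+\frac{4\varepsilon}{H^2},\qquad |\Lambda*y-y|=|q*v|\le\frac{\delta H^2}{12}+\varepsilon+|e|.$$
Take $H^2=3\varepsilon/\delta$ and use $|y-r|\le\varepsilon-|e|$. The plan $(\Lambda*x,\Lambda*v)$ has input at most $7\delta/3$ and error at most $9\varepsilon/4$. Hence
$$\kappa(\Sigma)\le7/3.$$
If the uncertainty bound takes 99% of the actuator range, the elementary bound $1+b/\delta$ is $100$. No controller can actually gain more than $7/3$.

### 7.2 Lightly Damped Mode

Let $P=s^2+2\zeta s+1$ with $0<\zeta<1$. Summing the lobes of the impulse response in Lemma 3 gives
$$\kappa(\Sigma)\ge\coth\frac{\pi\zeta}{2\sqrt{1-\zeta^2}},$$
which exceeds $31$ at $\zeta=0.02$.

For an upper bound, write $1/P=W/(s+1)^2$ with $W=1+2(1-\zeta)s/P$. As $\zeta\to0$, we have $\|W\|_{\mathcal L_1}=O(1/\zeta)$ and $\|1/W\|_{\mathcal L_1}=O(1)$. Since $(s+1)^2$ has real roots, Remark 3 applies with an absolute constant. Thus $\kappa(\Sigma)=\Theta(1/\zeta)$, and partial cancellation attains this order.

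## 8 Conclusion

For single-input all-pole plants, we determined the worst-case loss caused by cancelling a matched uncertainty and planning with the remaining authority. If the damping ratios are bounded below by some $\zeta>1/\sqrt2$, even complete knowledge of the uncertainty gains only a factor independent of the order. The worst-case gain grows as $n^{1/8}$ at the threshold and exponentially below it. Partial cancellation attains the optimal order in the first two regimes and the optimal exponential rate in the third.

The results compare feasible references, not running costs. They assume constant tolerances and a free lead time from rest. Prescribed nonzero initial states and general coupling between inputs remain open.

## References

[1] D. Q. Mayne, M. M. Seron, and S. V. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica*, 41, 2005.

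[2] M. Lorenzen, M. Cannon, and F. Allgöwer. Robust MPC with recursive model update. *Automatica*, 103, 2019.

[3] P. Baldivieso Monasterios and P. Trodden. Model predictive control of linear systems with preview information: feasibility, stability and inherent robustness. *IEEE Trans. Automat. Control*, 64(9), 2019.

[4] R. Sinha, J. Harrison, S. M. Richards, and M. Pavone. Adaptive robust model predictive control via uncertainty cancellation. arXiv:2212.01371.

[5] M. Castroviejo-Fernandez, H. Li, A. Cotorruelo, E. Garone, and I. Kolmanovsky. Less conservative robust reference governors and their applications. Preprint, 2024.

[6] P. Zhao, I. Kolmanovsky, and N. Hovakimyan. Integrated adaptive control and reference governors for constrained systems with state-dependent uncertainties. arXiv:2208.02985.

[7] R. Tao, P. Zhao, I. Kolmanovsky, and N. Hovakimyan. Robust adaptive MPC in the presence of nonlinear time-varying uncertainties: an uncertainty compensation approach. arXiv:2603.00283.

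[8] H. Rådström. An embedding theorem for spaces of convex sets. *Proc. Amer. Math. Soc.*, 3, 1952.

[9] P. Trodden, J. M. Maestre, and H. Ishii. On the limits of robust control under adversarial disturbances. arXiv:2507.03630.

[10] R. Seeber and B. Andritsch. Proper implicit discretization of the super-twisting controller—without and with actuator saturation. *Automatica*, 173, 2025.

[11] M. Zapf, B. Andritsch, L. Fridman, and M. Horn. Implicit discretization of PID-like sliding-mode control with third-order output accuracy. arXiv:2611.17863.

[12] M. Bakonyi and D. Timotin. On an extension problem for polynomials. *Bull. London Math. Soc.*, 33, 2001.

[13] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12, 1985.

[14] P. Brenner, V. Thomée, and L. B. Wahlbin. *Besov Spaces and Applications to Difference Methods for Initial Value Problems*. Springer, 1975.

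[15] J.-F. Coulombel. The Green's function of the Lax–Wendroff and Beam–Warming schemes. arXiv:2201.02371.

[16] E. M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.

## Appendix A: Proofs

We begin with a majorant version of the Carlson–Beurling inequality (see [14] for the classical form).

**Lemma 8.** *Let $\omega,a,a'>0$ and $d\ge1$. Suppose that, for some real $t_1,t_2$, the functions $U(\xi)=P(\mathrm j\xi)e^{-\mathrm j\xi t_1}$ and $V(\xi)=\hat K(\xi)e^{\mathrm j\xi t_2}$ are $C^1$ and satisfy*
$$|U|+\tfrac\omega d|U'|\le a\qquad\text{for }|\xi|\le\omega/2, \tag{12}$$
$$|V|+\tfrac\omega d|V'|\le a'(1+|\xi|/\omega)^{-7/4}\qquad\text{for all }\xi. \tag{13}$$
*Then $K\in L^1$ and $\langle K\rangle_{P,a}\lesssim a'\sqrt d$.*

*Proof.* Rescale time and translate $K$ so that $\omega=1$ and $t_2=0$. Define
$$[g]^2=\int(1+t^2/d^2)|g|^2dt=\frac1{2\pi}\int\big(|\hat g|^2+|\hat g'|^2/d^2\big)d\xi.$$
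Cauchy–Schwarz gives $\|g\|_1\le\sqrt{\pi d}\,[g]$. Since $\xi^2(1+|\xi|)^{-7/2}$ is integrable, (13) gives $[K]+[K']\lesssim a'$. Thus $g=|K|+|K'|$ satisfies $[g]\lesssim a'$ and $|K(t)|\le\int_{t-1}^tg$.

Fix a Schwartz function $F\ge0$ with $F\ge1$ on $[0,1]$ and $\hat F$ supported in $[-\frac12,\frac12]$. For example, take a multiple of the squared inverse transform of an even nonnegative bump on $[-\frac14,\frac14]$.

Then $q=F*g$ satisfies $q\ge|K|$ and $\|q\|_1\lesssim a'\sqrt d$. A translate of $P(\partial)q$ has transform $U\hat F\hat g$. By (12) and the product rule, its $[\cdot]$-norm is $\lesssim aa'$. Hence $\|P(\partial)q\|_1\lesssim aa'\sqrt d$. ∎

### A.1 Proof of Lemma 1

The prediction error $\tilde x=\hat x-x$ obeys $\dot{\tilde x}=-\tilde x+\hat\sigma-B\eta$. Integrating over a sampling interval $[\tau,\tau+T]$ shows that, on the next interval,
$$B^\dagger\hat\sigma=\frac1{e^T-1}\int_0^Te^{-(T-s)}\eta(\tau+s)\,ds.$$
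This is $e^{-T}$ times a weighted average of $\eta$. Hence $|B^\dagger\hat\sigma|\le b$ and $|u_{\rm a}|\le b$.

The weight in the last display is $(1+O(T))/T$. Also, the integral of $u_{\rm a}+B^\dagger\hat\sigma=-\dot u_{\rm a}/k_f$ over any interval has modulus at most $2b/k_f$. Consequently, for $s\le t$,
$$\Big|\int_s^t(u_{\rm a}+\eta)\Big|\le O(T+1/k_f)\,b\,(1+t-s).$$
Integrate the convolution by parts against this primitive. The claim follows because $g$ and $g'$ decay exponentially on $(0,\infty)$, while $\theta$ and $\theta'$ are bounded. ∎

### A.2 Proof of Lemma 4

Part (a) follows from $\|h\|_1\ge\max|\hat h|=M_\zeta^m$.

For (b), we have $\|h\|_1\ge\hat h(0)=1$, so we may assume $m$ is large. Then $\alpha=\arccos\zeta$ is close to $\pi/4$. Put $c=2\zeta^2-1$ and $\omega=m^{-1/4}$. We have
$$\hat h(\xi)=(1+2c\xi^2+\xi^4)^{-m/2}e^{-\mathrm jm\vartheta(\xi)},\qquad \vartheta''(\xi)=-4\xi\cos3\alpha+O(\xi^3).$$
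On $[\omega,2\omega]$, the modulus is monotone and lies in $[e^{-12},1]$, and $\vartheta''\ge\omega$.

Let $\hat\psi$ be a fixed nonzero smooth bump supported in $[1,2]$, and define $g$ by $\hat g(\xi)=\hat\psi(\xi/\omega)\hat h(\xi)$. Then $\|g\|_1\lesssim\|h\|_1$ and $\|g\|_2^2\gtrsim\omega$.

Van der Corput's lemma [16, Ch. VIII] states that $|\int Ze^{\mathrm j\Phi}|\lesssim\mu^{-1/2}(\sup|Z|+\int|Z'|)$ on an interval where the real phase satisfies $|\Phi''|\ge\mu$. It gives $\|g\|_\infty\lesssim(m\omega)^{-1/2}$. Therefore
$$\|h\|_1\gtrsim\|g\|_2^2/\|g\|_\infty\gtrsim m^{1/2}\omega^{3/2}=m^{1/8}.\qquad∎$$

### A.3 Proof of Lemma 6

Write the roots of $P$ as $-\lambda_k$, with $\lambda_k=\rho_ke^{\mathrm j\alpha_k}$, taking $\alpha_k=0$ for a zero root. Put $p(\xi)=|P(\mathrm j\xi)|$. Admissibility implies
$$|\mathrm j\xi+\lambda_k|\ge\zeta\max\{|\xi|,\rho_k\}. \tag{14}$$

*Reduction of (b).* For real $\lambda\ne0$, the function $1/(1+\mathrm j\xi/\lambda)$ is the transform of a probability density. Write $P=P_{\rm r}P_{\rm c}$, where $P_{\rm r}$ contains the real roots and $P_{\rm r}(0)=1$. Then $h_{P_{\rm r}}$ is a probability measure.

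If $P_{\rm c}$ is constant, take $q=|h_P|$, at cost $2/|P(0)|$. Otherwise, any $q_{\rm c}\ge|h_{P_{\rm c}}|$ yields $q=h_{P_{\rm r}}*q_{\rm c}\ge|h_P|$, with the same integral and with $P(\partial)q=P_{\rm c}(\partial)q_{\rm c}$. So it suffices to prove (b) when $P$ has no real root.

**Case $\zeta\ge1/\sqrt2$.** Put $d=\Gamma^2$, $c=2\zeta^2-1$, and $c_k=\cos2\alpha_k\ge c\ge0$.

*Step 1: the Bode slope.* Up to a constant factor,
$$p(\xi)^4=\prod_k(\rho_k^4+2c_k\rho_k^2\xi^2+\xi^4).$$
Hence $\bar p=p$ on $(0,\infty)$. For $\xi>0$ and $z_k=\xi/\rho_k$,
$$N(\xi):=\frac{\xi p'(\xi)}{p(\xi)}=\sum_k\frac{c_kz_k^2+z_k^4}{1+2c_kz_k^2+z_k^4},$$
where a zero root contributes $1$. Each summand lies in $[0,1]$ and is nondecreasing in $z_k$. It equals $1/2$ at $z_k=1$, exceeds $7/8$ at $z_k=4$, and grows by a factor of at most $16$ when $\xi$ doubles.

Thus $N$ is nondecreasing, at most $2N(\xi)$ roots have $\rho_k\le\xi$, and
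$$\sum_{\rho_k>\xi}(c_kz_k^2+z_k^4)\le4N(\xi). \tag{15}$$
Integrating $p'/p$ over $[\xi/2,\xi]$ gives
$$p(\xi)\ge2^{N(\xi)/16}\,p(\xi/2). \tag{16}$$
If $R$ collects the roots with $\rho_k>\xi$, then (15) gives
$$|R(\mathrm j\xi)|\le e^{2N(\xi)}|R(0)|. \tag{17}$$

By (15) and Hölder's inequality, $\sum_{\rho_k>\xi}z_k^3\le n^{1/4}(4N(\xi))^{3/4}$. For $c>0$, the inequality $2\sqrt c\,z^3\le cz^2+z^4$ bounds the same sum by $2N(\xi)/\sqrt c$. Since $d=\min\{n^{1/4},c^{-1/2}\}$,
$$\sum_{\rho_k>\xi}z_k^3\lesssim d\,(1+N(\xi)). \tag{18}$$

*Step 2: removing the delay.* Given $\omega$, let $t_1=\sum_{\rho_k>\omega}1/\lambda_k$, which is real, and let $U(\xi)=P(\mathrm j\xi)e^{-\mathrm j\xi t_1}$. Then
$$\frac{U'}{\mathrm jU}=\sum_{\rho_k\le\omega}\frac1{\mathrm j\xi+\lambda_k}+S(\xi),\qquad S(\xi)=\sum_{\rho_k>\omega}\Big(\frac1{\mathrm j\xi+\lambda_k}-\frac1{\lambda_k}\Big). \tag{19}$$
Put $\bar\xi=\max\{|\xi|,\omega\}$. At most $2N(\bar\xi)$ terms of $S$ have $\rho_k\le\bar\xi$, and each is $\lesssim1/\omega$ by (14). For the others, use
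$$\frac1{\mathrm j\xi+\lambda}-\frac1\lambda=-\frac{\mathrm j\xi}{\lambda^2}-\frac{\xi^2}{\lambda^2(\mathrm j\xi+\lambda)}.$$
These roots form a set closed under conjugation, so $\sum\lambda_k^{-2}=\sum c_k\rho_k^{-2}$. By (15) at $\bar\xi$, the first terms have a sum of modulus at most $4N(\bar\xi)/\bar\xi$. By (14) and (18), the second terms contribute $\lesssim d(1+N(\bar\xi))/\bar\xi$. Hence
$$|S(\xi)|\lesssim d\,(1+N(\bar\xi))/\omega. \tag{20}$$

*Step 3: proof of (a).* Let $|\xi|\le\omega/2$. By (16), $p(\xi)\le2^{-N(\omega)/16}p(\omega)$.

Now take a root with $\rho_k\le\omega$, and remove from $P$ the real linear or quadratic factor that contains it. The slope at $\omega$ drops by at most $2$. Apply (16) to the remaining polynomial and (14) at $\omega$ to the removed factor. In the quadratic case, also use $|\mathrm j\xi+\bar\lambda_k|\le2\omega$. This gives
$$\Big|\frac{P(\mathrm j\xi)}{\mathrm j\xi+\lambda_k}\Big|\lesssim2^{-N(\omega)/16}\,\frac{p(\omega)}\omega.$$
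There are at most $2N(\omega)$ such roots. By (19) and (20),
$$|U|+\tfrac\omega d|U'|\lesssim(1+N(\omega))\,2^{-N(\omega)/16}p(\omega)\lesssim p(\omega).$$
So (12) holds for every $\omega$, with $a$ a constant multiple of $p(\omega)$. Changing $a$ by a constant factor changes $\langle\cdot\rangle_{P,a}$ by at most that factor. The kernel $\phi_\omega$ satisfies (13) with $a'\lesssim1$, and Lemma 8 gives (a).

*Step 4: proof of (c).* If $N(\omega)<7/4$, at most three roots have $\rho_k\le\omega$. Collect them in $Q$. Then (17) gives (c2).

Suppose $N(\omega)\ge7/4$ and $|\xi|\ge2\omega$. By (16) and the monotonicity of $N$,
$$p(\xi)\ge2^{N(|\xi|)/16}\Big(\frac{|\xi|}{2\omega}\Big)^{7/4}p(\omega).$$
By (14), (19) and (20), $|U'/U|\lesssim d(1+N(|\xi|))/\omega$. Therefore
$$|1/U|+\tfrac\omega d|(1/U)'|\lesssim\frac{(1+|\xi|/\omega)^{-7/4}}{p(\omega)}\qquad\text{for }|\xi|\ge2\omega. \tag{21}$$
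The factor $1-\hat\phi(\xi/\omega)$ vanishes for $|\xi|\le2\omega$ and has derivative $O(1/\omega)$. Thus $K_\omega$ satisfies (13) with $t_2=t_1$ and $a'\lesssim1/p(\omega)$. Lemma 8 gives (c1).

*Step 5: proof of (b).* Let $P$ have no real root. Then $N(0+)=0$ and $N(\infty)\ge2$, so we can choose $\omega$ with $N(\omega)=7/4$. A conjugate pair with $\rho_k\le\omega/4$ would contribute more than $7/4$ to $N(\omega)$. Hence all $\rho_k>\omega/4$.

At most three roots have $\rho_k\le\omega$, and each contributes a factor of at most $5$ to $p(\omega)/p(0)$. With (17), this gives $p(\omega)\lesssim p(0)$.

For $|\xi|\le2\omega$ we have $N(\bar\xi)\le28$. So (14), (19) and (20) give $|U'/U|\lesssim d/\omega$, while $|1/U|\le1/p(0)$. Thus (21) holds for all $\xi$. Lemma 8 with $K=h_P$ gives (b).

**Case $\zeta<1/\sqrt2$.** Put $d=n^2$, $t_1=t_2=0$, and $m=\lfloor n/2\rfloor$. Markov's inequality for polynomials gives $|U'|\le n^2\bar p(\omega)/\omega$ on $[-\omega,\omega]$. So (12) holds with $a=2\bar p(\omega)$, and (a) follows from Lemma 8.

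The squared modulus of an irreducible quadratic factor is convex in $\xi^2$, and is everywhere at least $M_\zeta^{-2}$ times its value at zero. The modulus of a real linear factor increases with $|\xi|$. Hence every real factor $R$ of $P$ satisfies
$$|R(\mathrm j\xi')|\le M_\zeta^m|R(\mathrm j\xi)|\qquad\text{whenever }|\xi'|\le|\xi|. \tag{22}$$

*Proof of (c).* Suppose at most one root has $\rho_k\le n\omega$. Such a root is real. Place it in $Q$ if $\rho_k\le\omega$, and otherwise take $Q=1$. For $|\xi|\le\omega$,
$$|R(\mathrm j\xi)/R(0)|\le2(1+1/n)^n\le2e,$$
so (c2) holds.

Otherwise $P=Q_2R$, where $Q_2$ is a real monic quadratic whose roots have modulus at most $n\omega$. We have $|Q_2(\mathrm j\xi)|\le4n^2\omega^2$ for $|\xi|\le\omega$, and $|Q_2(\mathrm j\xi)|\ge\zeta^2\xi^2$ everywhere. By (14) and (22), for $|\xi|\ge\omega$,
$$\frac1{p(\xi)}\lesssim\frac{n^2M_\zeta^m}{\bar p(\omega)}\Big(\frac\omega\xi\Big)^2,\qquad\Big|\frac{U'}U\Big|\le\frac n{\zeta\omega}.$$
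Thus $K_\omega$ satisfies (13) with $a'\lesssim n^2M_\zeta^m/\bar p(\omega)$. Since $\sqrt d=n$, Lemma 8 gives (c1).

*Proof of (b).* Let $P$ have no real root, and take $\omega=\min_k\rho_k/n$. Then $\bar p(\omega)\le e|P(0)|$, and $|U'/U|\le1/(\zeta\omega)$ everywhere. Apply (14) to a conjugate pair of least modulus, and (22) with $\xi'=0$ to the remaining factor. This gives
$$\frac1{p(\xi)}\lesssim\frac{n^2M_\zeta^m}{|P(0)|}\,(1+|\xi|/\omega)^{-2}\qquad\text{for all }\xi.$$
Lemma 8 with $K=h_P$ gives (b). ∎
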